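# A Sharp Capacity Threshold for Cued Sequential Retrieval in Weakly Noisy Input-Driven Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic measure of a sequence memory is the length of the sequences it can replay. We determine this length for the two-timescale input-driven plasticity (IDP) Hopfield network with HardTanh activation, $N$ feature neurons and a cycle of $P$ independent random memories. The network is cued with one memory, its timescale ratio is $o(1/\log N)$, and it carries a suitable vanishing noise. The capacity has a sharp threshold at $P=\alpha_cN^2$, where

$$\alpha_c=\max_{0<r<1}r(1-r)(1-2r)(1+r)^2\approx0.1466 .$$

Below the threshold there is an explicit window of gains in which an open interval of cue strengths replays every memory, up to its global sign, without a single wrong neuron. Outside the closed window, and at every gain above the threshold, replay stops after boundedly many memories for all but countably many cue strengths. The threshold is caused by the diagonal of the synaptic matrix. If the diagonal is deleted, replay with overlap tending to one is possible whenever $P=o(N^3)$, with critical gain $4$, and impossible once $P$ is of order $N^3$.

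## 1 Introduction

Storage capacity has guided the theory of associative memory since Hopfield (1982). The classical network holds about $0.138N$ random memories according to the replica method (Amit et al., 1987), and order $N/\log N$ if no errors are allowed (McEliece et al., 1987). Higher-order interactions raise the exponent (Krotov and Hopfield, 2016). For sequences in continuous time the question is harder. Each memory must become unstable at the right moment, and the state must then reach the right successor through a region where no memory is retrieved.

Sequence models with slow asymmetric feedback go back to Kleinfeld (1986) and Sompolinsky and Kanter (1986). For networks updated synchronously in discrete time, Düring et al. (1998) and Mishima et al. (2026) compute thresholds by generating functionals. Chaudhry et al. (2023) obtain scaling laws and rigorous lower bounds in that setting. In continuous time, Karuvally et al. (2025) derive an exponential capacity for a softmax model from a fixed-point criterion, assuming Markovian transitions. Herron et al. (2023) find numerically that slowly modulated symmetric couplings support long sequences. Our starting point is the two-timescale network of Betteti et al. (2026a), built on the IDP model (Betteti et al., 2025). For orthogonal memories they reduce it to the map $Z\mapsto\kappa(1-1/Z)$ and obtain the critical gain $\kappa=4$. Betteti et al. (2026b) extend the reduction to smooth activations and examine random memories by simulation. Orthogonality restricts both analyses to $P\le N$.

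Here we follow the HardTanh network with random memories through all of its transitions, under vanishing noise and timescale ratio. We prove that at load $P\sim\alpha N^2$ it is governed by a planar map, and we analyze that map globally. This gives the phase diagram in load and gain for single-memory cues (Theorem 1). The diagram differs markedly from the orthogonal case: at $\alpha=0.1$ the working gains lie approximately between $3.15$ and $3.34$, so all of them are below $4$. Without self-couplings the original scalar map stays valid for all $P=o(N^3)$, and this range is optimal (Theorem 2). At quadratic load we also identify the only tempos at which any bounded initial state can replay the cycle exactly (Theorem 3). We know of no earlier published proof of a sharp capacity threshold for autonomous sequential retrieval in a continuous-time Hopfield network.

## 2 Load: the two-timescale IDP network with random memories

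On $\mathbb R^N$ we use $\langle v,v'\rangle=N^{-1}v^\top v'$, its norm $\|\cdot\|$, the norm $\|v\|_1=N^{-1}\sum_i|v_i|$ and the maximum norm. The memories $\xi^1,\dots,\xi^P\in\{-1,1\}^N$ are indexed modulo $P$, and $\Pi_\mu v=\langle\xi^\mu,v\rangle\xi^\mu$. The activation $\Psi$ applies $\psi(a)=\max\{-1,\min\{a,1\}\}$ to each coordinate. In units of the slow time constant, the dynamics are

$$
\begin{cases}
\varepsilon\,dx=(-x+W\Psi(x))\,dt+\sigma\sqrt\varepsilon\,dB,\\
\dot z_\mu=-z_\mu+\kappa\,m_{\mu-1},\qquad m_\mu=\langle\xi^\mu,\Psi(x)\rangle .
\end{cases}\tag{1}
$$

Here $\varepsilon$ is the timescale ratio, $\kappa>0$ is the gain, and $B$ is a standard Brownian motion in $\mathbb R^N$. We consider two synaptic matrices:

$$W=\sum_\mu z_\mu^2\,\Pi_\mu\quad\text{(full network)},\qquad W=\sum_\mu z_\mu^2\,(\Pi_\mu-I/N)\quad\text{(zero-diagonal network)}.$$

The full network with $\sigma=0$ is the model of Betteti et al. (2026a) with its circulant reasoning matrix. As in that paper, the *cue* of strength $Z>1$ is the initial state $z(0)=Ze^{(1)}$, $x(0)=Z^2\xi^1$. Capacity is measured against the number $N$ of feature neurons, as is usual for modern Hopfield models.

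**Assumption 1 (Memories and scales).** The entries $\xi_i^\mu$ are independent uniform signs, independent of $B$. The numbers $\kappa$ and $Z$ are fixed. As $N\to\infty$ we have $P\to\infty$, and $\varepsilon,\sigma\in(0,1)$ satisfy

$$\varepsilon\log(N/\sigma)\to0,\qquad\sigma^2\log(N/\varepsilon)\to0 .$$

For example, $\varepsilon=(\log N)^{-2}$ and $\sigma=N^{-a}$ are allowed for any $a>0$.

**Remark 1.** The noise lets the state leave a memory that has become unstable. With orthogonal memories and $\sigma=0$, the line through $\xi^1$ is invariant and the cue produces no transition. Also, reversing the signs of $\xi^\mu$ and $z_{\mu+1}$ leaves the equation for $x$ unchanged, so memories can only be retrieved up to sign.

We write w.h.p. for "with probability tending to one".

**Definition 1.** An *$(L,\delta)$-run of length $n$* is a list of times $t_0<\dots<t_n$, with gaps in $[1/L,L]$, such that $|m_k|\ge1-\delta$ on $[t_{k-1}+\delta,t_k-\delta]$ for $k=1,\dots,n$. It is *exact* if $\Psi(x)=\pm\xi^k$ on these intervals.

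A cue *retrieves the sequence* (*exactly*) if, for some $L$ and all $\delta>0$, $K\in\mathbb N$, there is w.h.p. an (exact) $(L,\delta)$-run of length $N^K$ with $t_0=0$.

A cue *stalls* if there is an $n$ independent of $N$ such that, for every $K$, $\max_{n<\mu\le P}\sup_{t\le N^K}|m_\mu(t)|\to0$ in probability.

## 3 Capacity: the phase diagram in load and gain

For $r\in[0,1]$ set

$$f(r)=r(1-r)(1-2r)(1+r)^2,\qquad H_\alpha(r)=r^2(1-r)^2+\alpha\,\frac{1-r}{1+r}.$$

Differentiation gives

$$H_\alpha'(r)=\frac{2\,(f(r)-\alpha)}{(1+r)^2}.\tag{2}$$

The function $f$ is strictly log-concave on $(0,\frac12)$ and negative on $(\frac12,1)$. Its maximum $\alpha_c\approx0.1466$ is attained at the root $r\approx0.2576$ of $10r^3-6r^2-3r+1$. For $0\le\alpha\le\alpha_c$, let $r_1\le r_2$ be the solutions of $f(r)=\alpha$ in $[0,\frac12]$, and define

$$\kappa_-(\alpha)=H_\alpha(r_2)^{-1/2},\qquad\kappa_+(\alpha)=H_\alpha(r_1)^{-1/2}.$$

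**Theorem 1 (Sharp capacity).** *Consider the full network under Assumption 1, with $P/N^2\to\alpha\in[0,\infty]$.*

*(i) If $\alpha<\alpha_c$ and $\kappa_-(\alpha)<\kappa<\kappa_+(\alpha)$, all cues in a nonempty open interval retrieve the sequence exactly. The gaps are $T_k+O(\delta)$, uniformly in $k$, for a deterministic sequence $T_k\to\log(1/r)$. Here $r$ is the solution of $H_\alpha(r)=\kappa^{-2}$ in $(r_1,r_2)$.*

*(ii) If $\alpha>\alpha_c$, or if $\alpha\le\alpha_c$ and $\kappa\notin[\kappa_-(\alpha),\kappa_+(\alpha)]$, every cue outside a countable set stalls.*

The window moves down as the load grows, and it closes at $\alpha_c$. Rounded values are:

| $\alpha$ | $0$ | $0.05$ | $0.10$ | $\alpha_c$ |
|---|---|---|---|---|
| $\kappa_-$ | $4$ | $3.53$ | $3.15$ | $2.85$ |
| $\kappa_+$ | $\infty$ | $4.59$ | $3.34$ | $2.85$ |

**Theorem 2 (Cubic capacity without self-couplings).** *Consider the zero-diagonal network under Assumption 1.*

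*(i) Let $P=o(N^3)$. If $\kappa>4$, every cue $Z>\frac12(\kappa-\sqrt{\kappa^2-4\kappa})$ retrieves the sequence. The gaps are $\log Z_k+O(\delta)$, where $Z_0=Z$ and $Z_{k+1}=\kappa(1-1/Z_k)$. If $\kappa<4$, every cue outside a countable set stalls.*

*(ii) If $\liminf P/N^3>0$, no gain and no cue retrieve the sequence.*

The next result removes the restriction to cues.

**Theorem 3 (Other initial states).** *Consider the full network under Assumption 1, with $P/N^2\to\alpha<\infty$. For all $L,K$ and $\eta>0$ there is $\delta>0$ such that w.h.p. the following holds for all initial states with $\|x(0)\|_\infty,\|z(0)\|_\infty\le L$. In every exact $(L,\delta)$-run of length $P$ with $t_0\le N^K$, all but $\eta P$ gaps are within $\eta$ of the set*

$$\{\log(1/r):\ 0<r<1,\ H_\alpha(r)=\kappa^{-2},\ \alpha\le r(1-r^2)\}.$$

*In particular, for $\alpha>2/(3\sqrt3)$ and small $\delta$ there is no such run.*

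For $\alpha>\alpha_c$ this set has at most one element, which corresponds to an unstable fixed point of the map introduced next.

### 3.1 Slow dynamics under load: a planar map

We describe the reduction informally and then state it precisely. The proofs are in the Appendix.

Let $\dot u=-u+\Psi(x)$ with $u(0)=0$, and put $c_\mu=\langle\xi^\mu,u\rangle$. From a cue,

$$z_\mu=\kappa c_{\mu-1}+Ze^{-t}\,\mathbf 1_{\{\mu=1\}}.\tag{3}$$

An inactive memory has saliency $z_\mu^2$ of order $1/N$. Together these saliencies contribute $g=\alpha\kappa^2\|u\|^2$ to each diagonal entry of $W$. Diagonal terms are known to dominate overloaded static networks (Folli et al., 2017). Here $g$ depends on the recent trajectory, so it acts as a second slow variable.

Suppose the network has just reached $\xi^\nu$, in the *state* $X=(b,q)=(|z_\nu|/\kappa,\|u\|^2)$. After a further time $\log(1/y)$, the field along $\xi^\nu$ has size $\kappa^2F_X(y)$, where

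$$F_X(y)=\Lambda(X)\,y^2+\alpha(1-y)^2,\qquad\Lambda(X)=b^2+\alpha q .$$

Put $h=\kappa^{-2}$. The memory is lost when $F_X(y)=h$, that is, when

$$\Lambda(X)=\varphi(y):=\frac{h-\alpha(1-y)^2}{y^2}.$$

Since $\varphi'(y)=-2(h-\alpha(1-y))/y^3$, the function $\varphi$ is strictly decreasing on the branch $\{y\in(0,1]:\alpha(1-y)\le h\}$. Its values there range from $h$ to $\bar\Lambda$, where $\bar\Lambda=\alpha h/(\alpha-h)$ if $\alpha>h$ and $\bar\Lambda=\infty$ otherwise. For $h\le\Lambda(X)\le\bar\Lambda$, let $y$ be the solution on this branch and define

$$\Phi(b,q)=(b',q')=\big(1-y,\ qy^2+(1-y)^2\big),\qquad T(X)=\log(1/y).$$

If $h<\Lambda<\bar\Lambda$, then $t\mapsto F_X(e^{-t})$ has negative derivative on $[0,T(X)]$. If $\Lambda>\bar\Lambda$, then $\min F_X>h$. The equation $F_X(y)=h$ also gives

$$h-\alpha q'=b^2y^2,\qquad\Lambda(\Phi X)-h=(1-y)^2-b^2y^2.\tag{4}$$

The *orbit of the cue* is $X_0=(Z/\kappa,0)$, $X_{k+1}=\Phi X_k$.

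**Proposition 1 (Reduction).** *Under Assumption 1, consider either the full network with $P/N^2\to\alpha<\infty$, or the zero-diagonal network with $P=o(N^3)$. In the second case set $\alpha=0$.*

*(a) Suppose $X_k$ converges to a linearly stable fixed point, with $h<\Lambda<\bar\Lambda$ along the orbit and at its limit. Then the cue retrieves the sequence, with $t_{k+1}-t_k=T(X_k)+O(\delta)$. In the full network it does so exactly.*

*(b) Suppose $h<\Lambda(X_k)<\bar\Lambda$ for $k<n$ and $\Lambda(X_n)\notin[h,\bar\Lambda]$. Then the cue stalls. The activity collapses after $\xi^n$ if $\Lambda(X_n)<h$, and freezes on $\pm\xi^{n+1}$ if $\Lambda(X_n)>\bar\Lambda$.*

**Proposition 2 (Dynamics of the map).**

*(a) The fixed points with $b>0$ are $\big(1-r,\frac{1-r}{1+r}\big)$, where $0<r<1$, $H_\alpha(r)=h$ and $\alpha\le r(1-r^2)$. Every root of $H_\alpha(r)=h$ with $\alpha<f(r)$ gives a linearly stable fixed point with $h<\Lambda<\bar\Lambda$.*

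*(b) Every infinite orbit that starts with $0\le q\le b$ converges to a fixed point with $b>0$.*

*(c) If a fixed point has $\alpha<f(r)$, all cues in a nonempty open interval satisfy the hypothesis of Proposition 1(a) with that limit.*

*(d) If every fixed point in (a) has $\alpha>f(r)$, all but countably many cues satisfy the hypothesis of Proposition 1(b).*

By (2), the equation $H_\alpha(r)=h$ has a root with $f(r)>\alpha$ precisely in the open window. Under the hypothesis of Theorem 1(ii) it has no root with $f(r)\ge\alpha$. The two propositions therefore prove Theorem 1 for $\alpha<\infty$.

For $\alpha=0$, the variable $Z_k=\kappa b_k$ obeys $Z_{k+1}=\kappa(1-1/Z_k)$. For $\kappa>4$, its orbits above the smaller fixed point converge monotonically to the larger one (Betteti et al., 2026a), which has $r<\frac12$. This proves Theorem 2(i). The remaining statements are proved in Section 5.5.

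## 4 Conclusions

With vanishing noise and timescale ratio, the HardTanh IDP network has a cued sequence capacity of $\alpha_cN^2$. At this load the inactive memories act only through a slowly varying self-coupling. That coupling lowers the gain needed to avoid collapse, and it also creates an upper critical gain. The capacity is the load at which the two critical gains meet. Deleting the coupling extends the theory for orthogonal memories to $o(N^3)$ random ones.

We have not treated the boundary of the window, the noise-free network, or a fixed timescale ratio. For $\alpha_c<\alpha\le2/(3\sqrt3)$ we also leave open whether finely tuned initial states can follow the unstable tempo allowed by Theorem 3.

## 5 Appendix

Constants $C,c$ and those in $O(\cdot)$ do not depend on $N$ or $\delta$. Unless stated otherwise, an $o(1)$ term is bounded by a deterministic null sequence, uniformly in time, state and memory index. That sequence may depend on fixed parameters such as $\delta$. Errors in vectors refer to $\|\cdot\|$, and errors in matrices to the operator norm.

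### 5.1 Crosstalk: estimates uniform in the slow state

The trace $u$ depends on all the memories, so we need estimates valid for every $u$ at once. We use the following standard facts (Vershynin, 2018, Chapters 2 and 4).

- A weighted sum $Y$ of independent signs with variance at most one satisfies $\mathbb P(|Y|>t)\le2e^{-t^2/2}$.
- Independent such sums $Y_\mu$ of variance one satisfy Bernstein's inequality,
$$\mathbb P\Big(\Big|\sum\omega_\mu(Y_\mu^2-1)\Big|>t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum\omega_\mu^2},\frac t{\max|\omega_\mu|}\Big\}\Big).$$
- The unit ball has a $\theta$-net of size at most $(3/\theta)^N$. The sphere has a $\frac14$-net of size at most $9^N$, on which every linear or quadratic form attains half its norm.
- W.h.p. $\|\sum_\mu\xi^\mu\xi^{\mu\top}-PI\|\le C(\sqrt{PN}+N)$.

Put $\beta^2=1/N+P/N^3$ and

$$G(u,v)=\sum_\mu\langle\xi^{\mu-1},u\rangle\langle\xi^{\mu-1},v\rangle(\Pi_\mu-I/N),\qquad G(u)=G(u,u).$$

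For $P\le N^3$, the first fact gives w.h.p.

$$\max_{\mu\ne\nu}|\langle\xi^\mu,\xi^\nu\rangle|\le4\sqrt{\log N/N}.\tag{5}$$

Any $O(N^{1/4})$ distinct memories then have Gram matrix $I+o(1)$.

**Lemma 1.** *W.h.p. the following hold for all $u,v,s\in\mathbb R^N$.*

*(a) $\sum_\mu\langle\xi^\mu,u\rangle^4\le CN\beta^2\|u\|^4$.*

*(b) $\|G(u,v)\|\le C(1+\beta)\|u\|\|v\|$.*

*(c) If $P=o(N^3)$ and $\|u\|\le1$, there is a set $J$ of at most $N^{1/4}$ indices such that $G(u)=\sum_{\mu\in J}\langle\xi^{\mu-1},u\rangle^2\Pi_\mu+o(1)$, and $\langle\xi^{\mu-1},u\rangle=o(1)$ for $\mu\notin J$.*

*(d) If $P=O(N^2)$, then $\|G(u,v)s\|_\infty\le C\|u\|\|v\|\|s\|$. Moreover, $\|G(u)\xi^\nu-\langle\xi^{\nu-1},u\rangle^2\xi^\nu\|_\infty=o(1)$ for all $\nu$ and all $u$ in $\mathcal C=\operatorname{conv}\{\pm\xi^1,\dots,\pm\xi^P\}$.*

Bounds like (a) are known (Al-Ghattas et al., 2025). Separating large from small overlaps is a standard device in covariance estimation (Adamczak et al., 2010).

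*Proof.* (a) Fix a set $S$ of $k$ indices, a Euclidean unit vector $a\in\mathbb R^S$ and $\|u\|=1$. Then $\sum_{\mu\in S}a_\mu\langle\xi^\mu,u\rangle$ is a sum of signs with variance $1/N$. A union bound over $k$, over at most $(eP/k)^k$ sets and over nets in $a$ and $u$ gives

$$\sum_{\mu\in S}\langle\xi^\mu,u\rangle^2\le C\big(1+k\log(eP/k)/N\big)$$

for all $S$ and all unit $u$. The $k$-th largest squared overlap is thus at most $C(1/k+\log(eP/k)/N)$. Squaring and summing over $k$ gives $C(1+P/N^2)=CN\beta^2$.

(b) Split the indices into three classes, none containing two cyclic neighbours. Fix $\|u\|\le1$, $\|v\|=1$ and $\theta\le1$. Let $\omega_\mu=\langle\xi^{\mu-1},u\rangle^2$ if this is at most $\theta^2$, and $\omega_\mu=0$ otherwise. Conditioning on the memories outside a class fixes the weights in that class. With $Y_\mu=\sqrt N\langle\xi^\mu,v\rangle$, the sum over the class satisfies

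$$\Big\langle v,\sum\omega_\mu(\Pi_\mu-I/N)v\Big\rangle=\frac1N\sum\omega_\mu(Y_\mu^2-1).$$

By Bernstein's inequality, the probability that (a) holds and this exceeds $t$ in absolute value is at most

$$2\exp\big(-cN\min\{t^2/\beta^2,\ t/\theta^2\}\big).\tag{6}$$

Take $\theta=1$, so that nothing is truncated, and $t=C(1+\beta)$. Nets in $u$ and $v$, followed by polarization, give (b).

(c) Fix a small $\theta$ and take $t=\theta$. Since $\beta\to0$, the bound (6) is eventually $2e^{-cN/\theta}$. This survives a union bound over a $\theta$-net of points $u'$ and a $\frac14$-net of points $v$.

For a net point $u'$ let $J=\{\mu:|\langle\xi^{\mu-1},u'\rangle|>\theta\}$. By (5), $|J|\le2/\theta^2$. Hence $G(u')=\sum_J\langle\xi^{\mu-1},u'\rangle^2\Pi_\mu+O(\theta)$. Replacing $u'$ by any $u$ within distance $\theta$ changes both sides by $O(\theta)$, by (b) and (5). The overlaps of $u$ outside $J$ are at most $2\theta$. Now let $\theta\to0$ sufficiently slowly.

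(d) The coordinate $((\Pi_\mu-I/N)s)_i=N^{-1}\sum_{j\ne i}\xi_i^\mu\xi_j^\mu s_j$ is a sum of independent signs with variance at most $\|s\|^2/N$. For unit vectors $u,v$, the weights in $G(u,v)$ have bounded sum of squares by (a). Conditioning as before, each class contributes to $(G(u,v)s)_i$ a term with tail $2e^{-cNt^2}$ when $\|s\|=1$. A large constant $t$ and a union bound over $i$ and three nets give the first claim.

Next take $(u,v,s)=(\xi^j,\xi^k,\xi^\nu)$. Condition on these three memories as well, and set aside the terms $\mu\in\{j,k,\nu\}$. With $t=N^{-1/4}$, the remaining sum is $o(1)$ for all $i,j,k,\nu$. By (5), the terms set aside are $o(1)$ in maximum norm unless $\mu=\nu$. Thus

$$\|G(\xi^j,\xi^k)\xi^\nu-\langle\xi^{\nu-1},\xi^j\rangle\langle\xi^{\nu-1},\xi^k\rangle\xi^\nu\|_\infty=o(1).$$

Bilinearity extends this to $\mathcal C$. ∎

Until the end of Section 5.3 we work in the setting of Proposition 1, with memories satisfying these estimates. Write

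$$s=\Psi(x),\qquad g=\alpha\kappa^2\|u\|^2,\qquad\lambda_\mu=g+z_\mu^2 .$$

The quantities $u,z_\mu,g,\lambda_\mu$ are bounded and $C$-Lipschitz in time. By (3), the off-diagonal part of $W$ is

$$\kappa^2G(u)+(z_1^2-\kappa^2c_0^2)(\Pi_1-I/N).\tag{7}$$

In the full network every diagonal entry equals $N^{-1}\sum z_\mu^2$, which is $g+o(1)$ by the fourth standard fact. In both networks Lemma 1(c) therefore gives

$$W=gI+\sum_{\mu\in J}z_\mu^2\Pi_\mu+o(1),$$

where $J$ contains the index $1$ and may be enlarged by any two further indices. The memories in $J$ can be orthonormalized at cost $o(1)$, and $\sum_Jz_\mu^2\le C$ by Bessel's inequality.

For $|S|\le2$ let $V_S=\operatorname{span}\{\xi^\mu:\mu\in S\}$, and let $Q_S$ project onto $V_S^\perp$. We obtain

$$W\xi^\mu=\lambda_\mu\xi^\mu+o(1),\qquad\|Q_SWv\|\le\max_{\mu\notin S}\lambda_\mu\,\|Q_Sv\|+o(1)\|v\|,\tag{8}$$

$$\|Wv\|\le(g+o(1))\|v\|+C\|v\|_1 .\tag{9}$$

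At a fixed time, $W$ is a $C$-Lipschitz function of $u$, by Lemma 1(b) and the fourth fact. All these statements hold for every noise path.

### 5.2 Fast dynamics: lines, planes and escape

Fix a polynomial time horizon $N^K$. Let $\varepsilon\,d\zeta=-\zeta\,dt+\sigma\sqrt\varepsilon\,dB$ with $\zeta(0)=0$. On an interval of length $\varepsilon$, the maximum of $|\zeta_i|$ has a Gaussian tail of scale $C\sigma$. So w.h.p. $\|\zeta\|_\infty\le C\sigma\sqrt{\log(N/\varepsilon)}=o(1)$ up to the horizon. Except in the proof of Lemma 3, we work on this event. The variable $w=x-\zeta$ satisfies

$$\varepsilon\dot w=-w+Ws,\qquad\|w\|\le C.$$

The next lemma is an instance of contraction towards an invariant subspace (Pham and Slotine, 2007).

**Lemma 2.** *Fix $\gamma>0$ and $|S|\le2$. If $\max_{\mu\notin S}\lambda_\mu\le1-\gamma$ on $[\tau,t]$, then*

$$\|Q_Sw(t)\|\le e^{-\gamma(t-\tau)/\varepsilon}\|Q_Sw(\tau)\|+o(1).$$

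*Whenever $Q_Sw=o(1)$, the vector $s$ is within $o(1)$ of $V_S\cap[-1,1]^N\subset\mathcal C$.*

*Proof.* The plane $V_{\{\mu,\nu\}}$ consists of the vectors $v$ for which $\xi_i^\mu v_i$ takes one value where the two memories agree and one value where they disagree. Since $\psi$ is odd, $\Psi$ maps this plane into itself. The same holds for $|S|\le1$. The plane meets the cube in $\operatorname{conv}\{\pm\xi^\mu,\pm\xi^\nu\}$.

Because $\Psi$ is 1-Lipschitz,

$$\|Q_Ss\|\le\|\Psi(x)-\Psi(x-Q_Sx)\|\le\|Q_Sw\|+o(1).$$

This proves the second claim. Together with (8), it gives $\varepsilon\frac d{dt}\|Q_Sw\|\le-\gamma\|Q_Sw\|+o(1)$, which proves the first. ∎

The errors in (8) may be much larger than the noise, so we must show that they cannot hold the state near the origin. We adapt the two-trajectory argument of Jin et al. (2017).

**Lemma 3.** *For each $\gamma>0$ there is $\rho\in(0,1)$ such that, for every $\delta>0$, w.h.p. there is no index $\mu$ and no interval of length $\delta$ in $[0,N^K]$ throughout which*

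$$\|x\|\le\rho,\qquad\lambda_\mu\ge1+\gamma,\qquad\max_{\nu\ne\mu}\lambda_\nu\le1.\tag{10}$$

*Proof.* We bound the probability of (10) for a fixed $\mu$ and a deterministic interval $[\tau,\tau+\delta]$. Write $\xi=\xi^\mu$ and $Q=Q_{\{\mu\}}$. The variable $\Gamma=\xi^\top(B(\tau+\varepsilon)-B(\tau))/\sqrt{N\varepsilon}$ is standard normal. It is independent of the process

$$B(t)-\Gamma\,\xi\,\min\{(t-\tau)_+,\varepsilon\}/\sqrt{N\varepsilon},$$

on which we condition.

Suppose two values $\Gamma>\Gamma'$ both lead to (10). The difference $\Delta=x-x'$ of the two solutions vanishes up to time $\tau$, and afterwards

$$\varepsilon\dot\Delta=-\Delta+WD\Delta+(W-W')s'+\chi\,\xi .$$

Here $\chi$ equals $\chi_0=\sigma(\Gamma-\Gamma')/\sqrt N$ on $[\tau,\tau+\varepsilon]$ and zero later. The matrix $D$ is diagonal with entries in $[0,1]$. Its entries equal $1$ wherever $|x_i|,|x_i'|\le1$, so $\|(I-D)\xi\|\le2\rho$.

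Put $a=\langle\xi,\Delta\rangle$, $a_\perp=\|Q\Delta\|$ and $U=\|u-u'\|$. Then

$$|\langle\xi,D\Delta\rangle-a|\le2\rho\|\Delta\|,\qquad\|QD\Delta\|\le a_\perp+2\rho|a|,\qquad\|(W-W')s'\|\le C\rho U.$$

Also $\dot U\le\|\Delta\|$. With $E=C\rho(|a|+a_\perp+U)$ and $N$ large, (8) gives almost everywhere

$$\varepsilon\dot a\ge(\lambda_\mu-1)a-E+\chi,\qquad\varepsilon\dot a_\perp\le E,\qquad\varepsilon\dot U\le E .$$

The function $Y=a-a_\perp-U$ is positive just after $\tau$, because $\dot\Delta(\tau^+)=\chi_0\xi/\varepsilon$. While $Y>0$ we have $E\le2C\rho a$, so $\varepsilon\dot Y\ge\gamma Y/2+\chi$ if $\rho$ is small. Hence $Y$ stays positive, and

$$2\rho\ge Y(\tau+\delta)\ge\chi_0\,e^{\gamma(\delta/\varepsilon-1)/2}.$$

The values of $\Gamma$ leading to (10) therefore lie in an interval of length $C\sqrt N\sigma^{-1}e^{-\gamma\delta/(2\varepsilon)}$. By Assumption 1 this is smaller than every power of $1/N$. Apply the bound with $\delta/2$, and sum over $\mu$ and over a grid of mesh $\delta/2$. ∎

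**Lemma 4.** *Fix $\gamma,\delta>0$. There is a sequence $\eta_N\to0$ such that w.h.p. the following holds up to the horizon. If $\lambda_\mu\ge1+\gamma$ and $\max_{\nu\ne\mu}\lambda_\nu\le1-\delta^2$ on an interval of length $\delta/2$, then at its end $\|w-\varsigma\lambda_\mu\xi^\mu\|\le\eta_N$ for some sign $\varsigma$.*

*Proof.* Split the interval into thirds. After the first third, Lemma 2 gives $w=a\xi^\mu+o(1)$ with $a=\langle\xi^\mu,w\rangle$. By (8) and the symmetry of $W$,

$$\varepsilon\dot a=-a+\lambda_\mu\psi(a)+o(1).$$

By Lemma 3, $|a|\ge\rho/2$ at some time in the second third. For $\rho/2\le|a|\le1+\gamma/2$, the right side points away from zero and is bounded below in size. So $|a|$ exceeds $1$ after a time $O(\varepsilon)$ and stays above $1$. From then on $\varepsilon\dot a=-a+\varsigma\lambda_\mu+o(1)$, and $\lambda_\mu$ is Lipschitz in time. ∎

The sequence $\eta_N$ does not depend on the value of $w$ at the start of the interval. This prevents the fast errors from accumulating over many transitions.

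### 5.3 From one memory to the next: proof of Proposition 1

Let $\mathcal K$ be a compact set of states on which $\alpha q<h<\Lambda<\bar\Lambda$ and $\Lambda\circ\Phi\ne h$. We choose $\gamma$ small in terms of $\mathcal K$, then $\delta$ small, then $N$ large. Call the network *locked on $\nu$* at a given time if, for some sign $\varsigma$:

- (L1) $\|w-\varsigma\lambda_\nu\xi^\nu\|\le\eta_N$;
- (L2) $\lambda_\mu\le1$ for all $\mu\ne\nu$;
- (L3) $|c_\nu|$, $|c_{\nu+1}|$ and $|z_{\nu+1}-\kappa c_\nu|$ are at most $2\delta$.

The cue is locked on $1$ with state $X_0$. Suppose the network is locked on $\nu$ at time $\tau$, with state $X=(b,q)\in\mathcal K$.

**Step 1: holding the memory.** Put $v=w-\varsigma\lambda_\nu\xi^\nu$ and $d=s-\varsigma\xi^\nu$. By (8), $\varepsilon\dot v=-v+Wd+o(1)$. Consider the time during which

$$\lambda_\nu\ge1+\delta^2\quad\text{and}\quad g\le1-\gamma.\tag{11}$$

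Then $|d_i|\le|v_i+\zeta_i|$, and $d_i=0$ unless $|v_i+\zeta_i|>\delta^2$. Hence $\|d\|\le\|v\|+o(1)$ and $\|d\|_1\le\delta^{-2}\|v\|^2+o(1)$. By (9),

$$\varepsilon\tfrac d{dt}\|v\|\le-\gamma\|v\|+C\delta^{-2}\|v\|^2+o(1).$$

So $v$ and $d$ remain $o(1)$. With $y=e^{-(t-\tau)}$ it follows that

$$u(t)=y\,u(\tau)+(1-y)\varsigma\xi^\nu+o(1),\qquad z_\mu(t)=y\,z_\mu(\tau)+o(1)\quad(\mu\ne\nu+1).$$

Using (L3), we get $c_{\nu+1}=O(\delta)$, while $|c_\nu|$ and $|z_{\nu+1}|/\kappa$ both equal $1-y+O(\delta)$. Moreover,

$$\|u\|^2=qy^2+(1-y)^2+O(\delta),\qquad\lambda_\nu=\kappa^2F_X(y)+O(\delta).\tag{12}$$

The function $\alpha\kappa^2(qy^2+(1-y)^2)$ is convex in $y$. It is below $1$ at $y=1$, and also at $y=e^{-T(X)}$ by (4). By compactness it is at most $1-2\gamma$ in between. Since $F_X$ crosses $h$ transversally, $\lambda_\nu$ first reaches $1+\delta^2$ at a time

$$\tau'=\tau+T(X)+O(\delta),$$

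and (11) holds on $[\tau,\tau']$.

**Step 2: the transition.** We study the window $[\tau',\tau'+\delta]$. For $\mu\notin\{\nu,\nu+1\}$, condition (L2) gives $z_\nu^2-z_\mu^2\ge\kappa^2\Lambda(X)-1$ at time $\tau$. Step 1 multiplies this difference by $y^2$, up to $o(1)$. Since $\lambda_\nu=1+O(\delta)$ in the window, we have $\lambda_\mu\le1-\gamma$ there.

Lemma 2 with $S=\{\nu,\nu+1\}$ now gives $s=m_\nu\xi^\nu+m_{\nu+1}\xi^{\nu+1}+o(1)$. In particular $m_{\nu-1}=o(1)$ and $\langle u,s\rangle\le b'+O(\delta)$. Therefore

$$\dot\lambda_\nu=-2\lambda_\nu+2\alpha\kappa^2\langle u,s\rangle+2\kappa z_\nu m_{\nu-1}\le-2(1-\alpha\kappa^2b')+O(\delta)\le-\gamma,$$

because $\Lambda(X)<\bar\Lambda$ means $\alpha b'<h$. On the second half of the window we thus have

$$\max_{\mu\ne\nu+1}\lambda_\mu\le1-\delta^2,\qquad\lambda_{\nu+1}=\kappa^2\Lambda(\Phi X)+O(\delta).$$

If $\Lambda(\Phi X)>h$, Lemma 4 applies. Conditions (L1) and (L2) then hold for $\nu+1$ at time $\tau'+\delta$, and the new state is $\Phi X+O(\delta)$.

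If $\Lambda(\Phi X)<h$, all $\lambda_\mu$ are at most $1-\delta^2$. Lemma 2 with $S=\emptyset$ gives $s=o(1)$ from the end of the window, for as long as $\max\lambda_\mu\le1-\delta^2/2$. During that time each $\lambda_\mu$ decays exponentially, up to $o(1)$. So the condition persists to the horizon, and the activity has collapsed.

**Step 3: iteration.** Steps 1 and 2 show that $m_\mu=o(1)$, except while $\xi^\mu$ is held and in the two adjacent windows. Two visits to the same memory are separated by a time at least $cP\to\infty$. Since $\dot c_\mu=-c_\mu+m_\mu$, at time $\tau'+\delta$ we have $|c_{\nu+1}|\le\delta+o(1)$ and $c_{\nu+2}=o(1)$. The cue term in (3) affects $z_{\nu+2}$ only near the end of a cycle, when it is $o(1)$. So (L3) is restored.

In case (a), take for $\mathcal K$ a small compact neighbourhood of the orbit and its limit. This is admissible by (4). The successive states of the network follow $\Phi$ with an error $O(\delta)$ per step. The map is Lipschitz over any fixed number of initial steps, and near the limit it is a contraction in a suitable norm. Hence the $k$-th state is $X_k+O(\delta)$, uniformly in $k$. The locking times form the required run. Its duration is polynomial in $N$, so it fits within a suitable horizon.

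In case (b), use a neighbourhood of $X_0,\dots,X_{n-1}$. The network then either collapses, or locks on $n+1$ with state $X_n+O(\delta)$, where $\Lambda(X_n)>\bar\Lambda$. The second alternative needs $\alpha>0$, so it occurs only in the full network.

**Step 4: exactness and freezing.** Consider the full network. By Steps 1 and 2 and Lemma 2, $s$ is always within $o(1)$ of $\mathcal C$, and hence so is $u$. Lemma 1(d) and (7) give $\|w\|_\infty\le C$. Whenever $s=\varsigma\xi^\nu+o(1)$, they also give

$$\|Ws-gs-\varsigma z_\nu^2\xi^\nu\|_\infty=o(1).$$

So each $p_i=\varsigma\xi_i^\nu w_i$ satisfies, uniformly in $i$,

$$\varepsilon\dot p_i=-p_i+g\,\psi(p_i)+z_\nu^2+o(1).\tag{13}$$

Under (11), the drift $-p+g\psi(p)+z_\nu^2$ has slope at most $-\gamma$ and vanishes at $p=\lambda_\nu$. Hence $p_i=\lambda_\nu+o(1)$ on $[\tau+\sqrt\varepsilon,\tau']$, and $s=\varsigma\xi^\nu$ exactly there. This completes (a).

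Finally, suppose the network locks with $\alpha q<h$ and $\Lambda>\bar\Lambda$. After decreasing $\gamma$, condition (11) holds for a short fixed time, so $s$ becomes exactly $\varsigma\xi^\nu$. For as long as it stays so, (12) holds and (13) reads $\varepsilon\dot p_i=-p_i+\lambda_\nu+o(1)$, whatever the value of $g$. Since $\min F_X>h$, the quantity $\lambda_\nu$ stays above $1+\gamma$. No neuron leaves saturation before the horizon. ∎

### 5.4 The planar map: proof of Proposition 2

**(a)** At a fixed point with $y=r<1$ we have $b=1-r$ and $q=(1-r)/(1+r)$. Then (4) reads $H_\alpha(r)=h$. Put $\ell=r(1-r)-\alpha/(1+r)$, so that $h-\alpha(1-r)=r(1-r)\ell$. The branch condition is therefore $\ell\ge0$, which is $\alpha\le r(1-r^2)$.

If $\ell>0$, then $h<\Lambda<\bar\Lambda$, and the Jacobian $\Phi'$ is given by

$$db'=\frac{r^2}\ell\Big(db+\frac\alpha{2b}\,dq\Big),\qquad dq'=r^2\,dq+2q\,db'.$$

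Its entries are nonnegative, and

$$\det\Phi'=\frac{r^4}\ell,\qquad\det(I-\Phi')=\frac{\ell-r^2(1-r)(1+2r)}\ell=\frac{f(r)-\alpha}{(1+r)\ell}.\tag{14}$$

If $\alpha<f(r)$, then $r<\frac12$ and $\ell>r^2(1-r)(1+2r)>r^4$. So $\Phi'$ has positive trace, determinant in $(0,1)$, and $\det(I-\Phi')>0$. Both eigenvalues lie in the open unit disc.

**(b)** We first prove a monotonicity property. Let $X$ satisfy $q\le b$ and $\Lambda(\Phi X)\ge h$. By (4), $1-y\ge by\ge qy$. Hence $q'\le(1-y)y+(1-y)^2=b'$. Also, $t\mapsto qt^2+(1-t)^2$ is decreasing on $[0,y]$. For any other state $\tilde X$ in the domain of $\Phi$, it follows that

$$\tilde q\ge q\ \text{ and }\ \tilde b'\ge b'\quad\Longrightarrow\quad\tilde q'\ge q'.\tag{15}$$

Now $b'$ is a strictly increasing function of $\Lambda$. So $\tilde X\ge X$ coordinatewise implies $\Phi\tilde X\ge\Phi X$, and a strict inequality in the first coordinate is preserved.

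We next argue as is usual for planar monotone maps (de Mottoni and Schiaffino, 1981). If two consecutive points of an infinite orbit are ordered, the orbit is monotone from then on. Otherwise the increments $\Delta b_k=b_{k+1}-b_k$ and $\Delta q_k=q_{k+1}-q_k$ have strictly opposite signs for every $k$. If $\Delta b_{k+1}$ had the sign of $\Delta q_k$, then (15) would make $X_{k+1}$ and $X_{k+2}$ ordered. So the signs of the increments never change.

In both cases the coordinates are eventually monotone and bounded, so the orbit converges to a fixed point. The limit has $b>0$, because $h\le b^2+\alpha b$.

**(c)** Let $X^*=(b^*,q^*)$ be the fixed point. We have $b^*<\sqrt{q^*}<1$. If $\alpha>0$, the inequality $\alpha<f(r)$ gives

$$\frac h\alpha>q^*\Big(1+\frac r{(1-2r)(1+r)}\Big)\ge\frac{q^*}{1-r}=\frac1{1+r}>\sqrt{q^*}.$$

So the values $b'\in[b^*,\sqrt{q^*}]$ correspond to a compact subinterval of $h<\Lambda<\bar\Lambda$.

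Let $R=[b^*,\sqrt{q^*}]\times[0,q^*]$. Call a path in $R$ a *crossing* if it runs from the edge $b=b^*$ to the edge $q=q^*$. The first iterate of a cue has the form $(b_1,b_1^2)$. A compact interval of cues therefore yields a crossing.

We claim that every crossing has a subpath whose image under $\Phi$ is a crossing. At its start $\Lambda\le\Lambda(X^*)$, and at its end $\Lambda\ge\Lambda(X^*)$. Begin at the last point where $\Lambda=\Lambda(X^*)$. Its image has $b'=b^*$ and $q'\le q^*$. Continue until $q'=q^*$ for the first time. Up to then $b^*\le b'\le\sqrt{q'}\le\sqrt{q^*}$, so $\Lambda$ stays in the compact subinterval above and $\Phi$ remains defined. The stopping point exists, because otherwise we would reach the end of the crossing, where $q'\ge q^*$ by (15). This proves the claim.

Nested compact intervals now give a cue whose orbit stays in $R$ from its first iterate on, with $h<\Lambda<\bar\Lambda$. By (b) it converges to a fixed point in $R$. The fixed points lie on the increasing curve $q=b/(2-b)$, which meets $R$ only at $X^*$. Since $X^*$ attracts a neighbourhood, all nearby cues have the same behaviour.

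**(d)** By strict monotonicity, for each $n$ at most two cues have an orbit that first leaves $(h,\bar\Lambda)$ at step $n$ and lands on $\Lambda=h$ or $\Lambda=\bar\Lambda$. There are finitely many fixed points. By (b), it remains to show that at most one cue converges to each of them.

Suppose two cues converge to a fixed point with $\alpha>f(r)$. The difference $\tilde X_k-X_k$ of their orbits is nonnegative, has a positive first coordinate, and tends to zero.

If $\ell=0$, then $\varphi'(r)=0$. The ratio $(\tilde b_{k+1}-b_{k+1})/(\tilde b_k-b_k)$ then tends to infinity, which is impossible.

If $\ell>0$, then $\Phi'$ has an eigenvalue greater than $1$ by (14). For each $\theta<1$ and all large $k$, the mean value theorem gives

$$\tilde X_{k+1}-X_{k+1}\ge\theta\,\Phi'\,(\tilde X_k-X_k).$$

For $\alpha>0$ all entries of $\Phi'$ are positive. For $\alpha=0$ its upper left entry is $r/(1-r)>1$. In either case the difference grows geometrically when $\theta$ is close to $1$, a contradiction. ∎

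### 5.5 Beyond the thresholds: the remaining proofs

In the first two proofs we write $o_\mu=\langle\xi^\mu,\xi^1\rangle$ and condition on $\xi^1$. Error terms there are meant in probability.

**Proof of Theorem 1(ii) for $\alpha=\infty$.** While $s=\xi^1$ we have $u=(1-e^{-t})\xi^1$, and

$$\xi_i^1(Ws)_i=z_1^2+\kappa^2(1-e^{-t})^2\sum_{\mu=2}^Po_{\mu-1}^2\,o_\mu\,\xi_i^\mu\xi_i^1 .$$

The term $\mu=2$ is bounded by $1$. The other terms are 1-dependent, with mean $N^{-2}$ and variance $O(N^{-3})$. By Chebyshev's inequality, the sum exceeds $P/(2N^2)$ for all $i$ with probability $1-O(N^2/P)$.

Also $z_1=Ze^{-t}+o(1)$. Since $P/N^2\to\infty$, the field exceeds $(1+Z^2)/2>1$ for all $i$ and $t$. As $\|\zeta\|_\infty=o(1)$, no neuron leaves saturation before the horizon. The state stays at $\xi^1$, so every cue freezes on the first memory. If $\log P=o(N)$, all other overlaps are $o(1)$ and the cue stalls in the sense of Definition 1. For exponentially large $P$ some stored memories are themselves correlated with $\xi^1$; in that range the conclusion of Theorem 1(ii) is to be read as this freezing. ∎

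**Proof of Theorem 2(ii).** Suppose a cue retrieves the sequence, and put $\tau=1/(2L)$. Then $s=\varsigma\xi^1+o(1)$ and $u=\varsigma(1-e^{-t})\xi^1+o(1)$, uniformly on $[\tau/2,\tau]$. Here $\beta$ is bounded below. Lemma 1(b), equation (7) and $\varepsilon\dot w=-w+Ws$ give

$$\varsigma x(\tau)=\kappa^2(1-e^{-\tau})^2\,G(\xi^1)\xi^1+a\,\xi^1+o(\beta),\qquad|a|\le C.$$

Apart from two terms that are $o(1)$, the quantity $\xi_i^1(G(\xi^1)\xi^1)_i$ equals

$$\sum_{\mu=3}^Po_{\mu-1}^2\,\big(o_\mu\xi_i^\mu\xi_i^1-1/N\big).$$

These summands are centred, uncorrelated and 1-dependent. They have variance $(3+o(1))N^{-3}$ and fourth moment $O(N^{-6})$. By the central limit theorem for 1-dependent arrays, the sum divided by $\beta$ converges in law to $\mathcal N(0,3)$.

So for every $M$ there is $p>0$ such that the expected fraction of indices $i$ with sum below $-M\beta$ is eventually at least $2p$. With probability at least $p$, that fraction is at least $p$. For $M$ large, all but $o(N)$ of these neurons have $\varsigma\xi_i^1x_i(\tau)<0$. This contradicts $s=\varsigma\xi^1+o(1)$. ∎

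**Proof of Theorem 3.** We use only the estimates of Section 5.1 on the memories and the bound on $\zeta$. None of them depends on the initial state. If the theorem fails, there are violating runs with $N\to\infty$ and $\delta\to0$ for which these estimates hold. Error terms now refer to this sequence.

Discard the $O(\log P)$ steps before time $t_0+2\log P$. Afterwards, the term $e^{-t}z(0)$ changes $Ws$ by $O(Pe^{-t})=o(1)$ in maximum norm, and $\|w\|_\infty\le C$. The transitions occupy a vanishing fraction of the time, so $u$ is within $o(1)$ of $\mathcal C$.

Put $y_k=e^{-(t_{k+1}-t_k)}$ and $X_k=(b_k,q_k)=(1-y_{k-1},\|u(t_k)\|^2)$. Integrating the equation for $u$ gives

$$q_{k+1}=q_ky_k^2+(1-y_k)^2+o(1),\qquad\lambda_{k+1}(t)=\kappa^2F_{X_k}(e^{-(t-t_k)})+o(1)\quad\text{on }[t_k,t_{k+1}].$$

While $s=\pm\xi^{k+1}$, equation (13) gives $p_i=\lambda_{k+1}+o(1)$ after a time $\sqrt\varepsilon$. Holding the memory thus forces $F_{X_k}\ge h-o(1)$ on $[y_k,1]$, and leaving it forces $F_{X_k}(y_k)\le h+o(1)$. In any limit, $y_k$ is a root of $F_X=h$ at which $F_X'\ge0$, which is the branch condition. So every limit point of $(X_k,X_{k+1})$ lies on the graph of $\Phi$.

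Consequently, any weak limit $\pi$ of the empirical distribution of the $X_k$ is $\Phi$-invariant. It is carried by infinite orbits with $y\le e^{-1/L}$ and $b\ge1-e^{-1/L}$. On such orbits (4) gives $b'\ge by$, and so

$$q'/b'-1\le y\,(q/b-1).$$

Integrating positive parts against $\pi$ shows that $q\le b$ almost surely. By Proposition 2(b) and Poincaré recurrence, $\pi$ is carried by the fixed points of Proposition 2(a). The fraction of gaps farther than $\eta$ from their escape times therefore tends to zero, a contradiction. Finally, $\max_{0<r<1}r(1-r^2)=2/(3\sqrt3)$, so the set in the theorem is empty for larger $\alpha$. ∎
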